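# Gradient-based policy improvement in minimax Q-learning under Gaussian exploration: a spectral classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimax Q-learning for $H_\infty$ control can improve its policies by gradient descent–ascent along the states of a behavior policy, each step being divided by $(1+|x|^2)^p$. The known guarantee takes $p=2$ and assumes persistent excitation. We determine, for every $p\ge1$, exactly when this step reaches its target under random exploration. The Q-function is fixed, exact, and strictly convex–concave, the learning rate is constant and lies in an explicit range, and the state follows a controllable linear system driven by Gaussian white noise. The answer depends only on $p$ and the Jordan form of the behavior matrix. For $p>2$, the step succeeds if and only if this matrix is power bounded with at most two eigenvalues on the unit circle. For $1<p\le2$, it also succeeds when the matrix is similar to an orthogonal one. For $p=1$, it succeeds exactly for power bounded matrices and two exceptional families, one containing the double integrator and the other explosive. In all remaining cases it fails with probability one from almost every initialization. For $p=2$ and a matrix of order at least three that is similar to an orthogonal one, the typical error decays polynomially and no faster.

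**Key words:** $H_\infty$ control; Minimax Q-learning; Normalized gradient method; Persistence of excitation; Marginal stability; Recurrence

## 1 Introduction

Q-learning designs an $H_\infty$ controller from data by treating the control and the disturbance as the players of a zero-sum game (Al-Tamimi et al., 2007). In off-policy learning, the data come from a behavior policy that differs from the policy being learned (Kiumarsi et al., 2017). Li et al. (2022) used such data for policy improvement as well. Their scheme replaces a matrix inversion by gradient descent–ascent along the behavior trajectory, with each step divided by $(1+|x|^2)^2$. A squared normalization is familiar in adaptive dynamic programming (Vamvoudakis and Lewis, 2010), whereas the normalized least mean squares (NLMS) algorithm uses the first power.

Li et al. prove convergence of this step under persistence of excitation (PE) of the normalized state. They suggest harmonic signals or random noise for exploration, and their simulation excites a stable plant in open loop. Many plants, however, contain integrators or undamped modes. Noise drives the state of such a plant to large values, the squared normalization then suppresses the updates, and PE is lost. This raises a question: *for which plants does random exploration still teach the improved policy?*

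Without PE, gradient estimators have been studied through general conditions on the regressors. Barabanov and Ortega (2017) gave separate necessary and sufficient conditions in continuous time. Guo (1994) obtained exponential stability from a conditional excitation condition. For normalization by a running sum, Chen and Guo (1991) proved consistency when the condition number of the information matrix is at most the power $1/3$ of the logarithm of its trace. Yao and Zhang (2025) extended this to every power below one. In our setting, one integrator and one stable mode already give a state covariance whose condition number grows linearly in time.

For data from linear systems, marginal and explosive dynamics are well understood for least squares (Lai and Wei, 1983; Simchowitz et al., 2018; Sarkar and Rakhlin, 2019). The streaming gradient method of Jain et al. (2021) is analyzed for stable systems. We know of no classification for a normalized gradient method, even for NLMS.

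Our results concern one improvement step, with an exact, strictly convex–concave Q-function, an admissible constant learning rate, and a controllable behavior system driven by Gaussian white noise. They are as follows:

1. For every normalization exponent $p\ge1$, we find all behavior matrices for which the step succeeds (Theorem 1). The list changes only at the two exponents in common use, $p=1$ and $p=2$. For $p=2$, three decoupled integrators can be learned, and so can two integrators with a stable mode. Three integrators with a stable mode cannot.

2. For these data, success is equivalent to divergence of the smallest eigenvalue of the normalized information matrix (Corollary 1). For general regressors that condition is not sufficient.

3. For $p=2$ and lossless behavior dynamics of order at least three, the error from a typical initialization decays polynomially. Its exponent has an explicit ceiling that no admissible learning rate can exceed (Theorem 2).

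Notations: $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ is the Frobenius norm for gains and gain errors, and the operator norm for linear maps. $\rho(\cdot)$ is the spectral radius, and a.s. means almost surely. Unless stated otherwise, $c$ and $C$ are positive constants that may change from line to line and do not depend on time or on the initial conditions.

## 2 Problem statement

Consider the plant $x_{k+1}=Ax_k+Bu_k+Dw_k$, with $x_k\in\mathbb R^n$ and $m$ inputs $(u_k,w_k)$ in total. Policy evaluation supplies a Q-function with symmetric value matrix $P$:

$$Q(x,u,w)=x^TSx+u^TRu-\gamma^2w^Tw+(Ax+Bu+Dw)^TP(Ax+Bu+Dw).$$

Put

$$H=\begin{bmatrix}R+B^TPB&B^TPD\\ D^TPB&D^TPD-\gamma^2I\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.$$

Policy improvement seeks the saddle gain $K^\sharp=H^{-1}[B\ D]^TPA\in\mathbb R^{m\times n}$. For $p\ge1$, we study the scheme

$$K_{k+1}=K_k-\frac{\beta}{(1+|x_k|^2)^p}\,J\,\nabla_KQ(x_k,-Kx_k)\big|_{K=K_k}.\tag{1}$$

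For $p=2$, this is Eq. (29) of Li et al. (2022), up to transposition and the sign of the gain. The error $Z_k=K_k-K^\sharp$ obeys

$$Z_{k+1}=Z_k-NZ_k\phi_k\phi_k^T,\qquad N=2\beta JH,\qquad \phi_k=\frac{x_k}{(1+|x_k|^2)^{p/2}}.\tag{2}$$

Let $\kappa_p=\sup_{t\ge0}t/(1+t)^p$. Then $|\phi_k|^2\le\kappa_p\le1$, with $\kappa_1=1$ and $\kappa_2=1/4$.

**Assumption 1** $R+B^TPB>0$, $\gamma^2I-D^TPD>0$, and $0<\beta<\kappa_p^{-1}\operatorname{Re}(1/\mu)$ for every eigenvalue $\mu$ of $JH$.

The symmetric part of $JH$ is positive definite, so this range of $\beta$ is nonempty. The range is equivalent to $\rho(I-\kappa_pN)<1$, which is the only property of $N$ that we use. Our results therefore also cover noise-free NLMS, where $m=p=1$.

The behavior inputs are $-K_bx_k+\Gamma\xi_k$, where $K_b=0$ gives open-loop exploration. Thus

$$x_{k+1}=Fx_k+G\xi_k,\qquad F=A-[B\ D]K_b,\qquad G=[B\ D]\Gamma.\tag{3}$$

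**Assumption 2** The $\xi_k$ are independent standard Gaussian vectors, $x_0$ is deterministic, and $(F,G)$ is controllable.

Controllability holds, for example, if $(A,B)$ is controllable and $\Gamma$ is nonsingular. Both assumptions are in force throughout. We write $\mathcal F_k=\sigma(x_0,\dots,x_k)$. The covariance of $x_k$ is denoted by $C_k$, so $C_k\ge C_n>0$ for $k\ge n$.

**Definition 1** Scheme (1) *succeeds* if $K_k\to K^\sharp$ a.s. for all $x_0$ and $K_0$. It *fails* if $\inf_k\|K_k-K^\sharp\|>0$ a.s., for every $x_0$ outside finitely many spheres and Lebesgue-almost every $K_0$.

**Definition 2** Let $d$ be the number of eigenvalues of $F$ on the unit circle, counted with algebraic multiplicity. The matrix $F$ is

- *power bounded* if $\sup_{k\ge0}\|F^k\|<\infty$;
- *lossless* if it is power bounded and $d=n$, that is, if it is similar to an orthogonal matrix;
- of *double-integrator type* if $d=n$, one Jordan block has size two, and all others have size one;
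- of *equimodular type* if its eigenvalues are simple and have a common modulus greater than one.

Define the class $\mathcal C_p$ by the following table.

| Exponent | Members of $\mathcal C_p$ |
|---|---|
| $p>2$ | power bounded matrices with $d\le2$ |
| $1<p\le2$ | power bounded matrices with $d\le2$, and lossless matrices |
| $p=1$ | power bounded, double-integrator type, and equimodular type matrices |

We will show that the scheme succeeds on $\mathcal C_p$ and fails elsewhere.

## 3 Pathwise properties of the gradient scheme

Choose $W>0$ with $(I-\kappa_pN)^TW(I-\kappa_pN)<W$. Replace $Z$ by $W^{1/2}Z$ and $N$ by $W^{1/2}NW^{-1/2}$. This preserves Eq. (2), and for some $\delta>0$ it gives

$$N+N^T-tN^TN\ge\delta I,\qquad 0\le t\le\kappa_p.\tag{4}$$

We use these coordinates from now on. The next lemma adapts standard energy estimates from adaptive control to the two-player recursion.

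**Lemma 1** For any sequence with $|\phi_k|^2\le\kappa_p$, the following hold.

(a) $\|Z_{k+1}\|^2\le\|Z_k\|^2-\delta|Z_k\phi_k|^2$.

(b) For $j<k$, with both sums over $j\le i<k$,

$$\|Z_j\|^2-\|Z_k\|^2\ge\frac{\delta\sum_i|Z_j\phi_i|^2}{\left(1+\|N\|\sum_i|\phi_i|^2\right)^2}.$$

(c) If $\sum_k(v^T\phi_k)^2<\infty$ for some $v\ne0$, then some solution of Eq. (2), started at some time $j$, does not tend to zero.

**Proof** Let $\varepsilon_k=Z_k\phi_k$. Then $\|Z_{k+1}\|^2=\|Z_k\|^2-2\varepsilon_k^TN\varepsilon_k+|\phi_k|^2|N\varepsilon_k|^2$, and (4) gives (a).

Since $Z_j\phi_i=\varepsilon_i+\sum_{t=j}^{i-1}N\varepsilon_t\phi_t^T\phi_i$, the Minkowski and Cauchy–Schwarz inequalities give

$$\Big(\sum_i|Z_j\phi_i|^2\Big)^{1/2}\le\Big(1+\|N\|\sum_i|\phi_i|^2\Big)\Big(\sum_i|\varepsilon_i|^2\Big)^{1/2}.$$

Together with (a), this proves (b).

For (c), let $|v|=1$ and $Y=av^T$ with $|a|=1$. The same expansion yields

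$$\begin{aligned}\|Z_{k+1}-Y\|^2-\|Z_k-Y\|^2&\le-\delta|\varepsilon_k|^2+2\|N\||v^T\phi_k||\varepsilon_k|\\&\le\delta^{-1}\|N\|^2(v^T\phi_k)^2.\end{aligned}$$

If $j$ is large and $Z_j=Y$, then $\|Z_k-Y\|\le1/2$ for all $k\ge j$. □

In particular, (b) gives exponential convergence under PE for every learning rate allowed by Assumption 1.

## 4 Policy improvement under Gaussian exploration

### 4.1 Growth of the behavior state

The scaling in the following lemma is classical in unit-root theory (Chan and Wei, 1988).

**Lemma 2** Let $\rho(F)\le1$. Among the Jordan blocks with eigenvalue on the unit circle, let $r$ be the largest size, and let $d_j$ be the number of blocks of size at least $j$. There are real linear coordinates $x\mapsto(s,y^1,\dots,y^r)$, with $y^j\in\mathbb R^{d_j}$, such that:

(a) the mean of $s_k$ tends to zero and its covariance is bounded;

(b) the mean of $\hat y_k=(k^{1/2-j}y^j_k)_{j\le r}$ tends to zero and its covariance has a positive definite limit.

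Hence the density of $\hat y_k$ is at most $Ce^{-c|y|^2}$ for $k\ge k_0(x_0)$.

**Proof** Let $s$ be the stable spectral component, for which (a) is immediate. For the eigenvalues on the unit circle, choose left Jordan chains, closed under conjugation, with

$$\ell_{a,j}F=\lambda_a(\ell_{a,j}+\ell_{a,j-1}),\qquad\ell_{a,0}=0.$$

Let $y^j$ collect the real and imaginary parts of the $\ell_{a,j}x$, without repetition. We have $\ell_{a,j}F^t=\lambda_a^t\sum_{i<j}\binom ti\ell_{a,j-i}$, so the mean of $y^j_k$ is $O(k^{j-1})$.

Put $g_a=\ell_{a,1}G$. The Hermitian covariance of $\ell_{a,i}x_k$ and $\ell_{b,j}x_k$, divided by $k^{i+j-1}$, tends to zero if $\lambda_a\ne\lambda_b$. Otherwise it tends to

$$\int_0^1\frac{g_at^{i-1}}{(i-1)!}\,\frac{g_b^*t^{j-1}}{(j-1)!}\,dt.$$

By controllability, the $g_a$ belonging to one eigenvalue are linearly independent. Each diagonal block of the limit is thus the Gram matrix of linearly independent functions. □

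Part (b) of the next lemma is a form of Pólya's recurrence theorem; see Zabczyk (1981) for recurrence of linear stochastic systems. We include a proof for completeness.

**Lemma 3** Let $F$ be power bounded, and put $M_k=1+\max_{j\le k}|x_j|$.

(a) For $k\ge n$, the covariance of $(s_k,y^1_k)$ lies between two positive constant multiples of $\operatorname{diag}(I_{n-d},kI_d)$.

(b) If $d\le2$, then a.s. $|x_k|\le1$ infinitely often.

(c) $\liminf_k(\log k)^{-1}\sum_{j\le k}M_j^{-2}\ge c$ a.s.

**Proof** (a) The upper bound follows from Lemma 2. For large $k$, the standard deviation of $v_0^Ts_k+v_1^Ty^1_k$ is at least $c\sqrt k|v_1|-C|v_0|$. It is also at least $c(|v_0|+|v_1|)$, because $C_k\ge C_n$. These two estimates give the lower bound.

(b) By (a), $\Pr(|x_k|\le1)\le Ck^{-d/2}$ for all $x_0$ and $k\ge1$. Also $C_k^{-1/2}F^kx_0\to0$, so this probability is at least $ck^{-d/2}$ for $k\ge k_0(x_0)$.

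Let $\nu$ count the visits to the unit ball up to time $T$, and let $g_T=\sum_{k=1}^Tk^{-d/2}\to\infty$. For large $T$, the Markov property gives $\mathbb E\nu\ge cg_T$ and $\mathbb E\nu^2\le Cg_T^2$. By the Paley–Zygmund inequality, infinitely many visits occur with probability at least $c$, from every $x_0$. The Markov property and Lévy's zero–one law make this probability one.

(c) The coordinate $y^1$ evolves with a lossless matrix $F_1$. Thus $\zeta_k=F_1^{-k}y^1_k$ has independent centered Gaussian increments with bounded covariance. The variables

$$\omega_i=2^{-i/2}\max_{2^{i-1}\le k\le2^i}|\zeta_k-\zeta_{2^{i-1}}|$$

are independent, and Doob's inequality bounds their fourth moments. By Borel–Cantelli, $|s_k|=O(\log k)$ a.s. Hence

$$2^{-i/2}M_{2^i}\le C\sum_{j\le i}2^{(j-i)/2}\omega_j+o(1).$$

Young's convolution inequality and the strong law give $\sum_{i\le I}2^{-i}M_{2^i}^2\le CI$ for all large $I$, a.s. By Cauchy–Schwarz, $\sum_{i\le I}2^iM_{2^i}^{-2}\ge I/C$. Since $M_k$ is nondecreasing, (c) follows. □

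### 4.2 Convergence analysis

We first show that outside $\mathcal C_p$ some direction receives only a finite amount of excitation.

**Lemma 4** If $F\notin\mathcal C_p$, then a.s. there is $v\ne0$ with $\sum_k(v^T\phi_k)^2<\infty$.

**Proof** Suppose first that $\rho(F)\le1$. We show that the expectations of the terms are summable. For large $k$, Lemma 2 lets us bound moments as if the coordinates of $\hat y_k$ were independent centered Gaussians. Recall that a Gaussian vector $g$ in $\mathbb R^l$ has $\mathbb E|g|^{-q}<\infty$ for $q<l$.

*Case 1: $F$ is power bounded.* Then $p>1$ and $d\ge3$. For $1<q\le7/6$,

$$\left\|(1+|x_k|^2)^{-q}\right\|_{L^{5/4}}\le Ck^{-q},\tag{5}$$

because $2q\cdot5/4<3$. If $d<n$, let $v^Tx$ be a coordinate of $s$. Its moments are bounded, so Hölder's inequality gives $\mathbb E(v^T\phi_k)^2\le Ck^{-\min(p,7/6)}$. If $d=n$, then $p>2$, and (5) applies to $|\phi_k|^2\le(1+|x_k|^2)^{-(p-1)}$.

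*Case 2: $r\ge2$.* Let $a$ and $b$ be coordinates of $y^1$ and $y^2$. Their joint density is at most $Ck^{-2}e^{-ca^2/k}$. For $1\le p\le3/2$, integrating first in $b$ gives

$$\mathbb E\frac{a_k^2}{(1+|x_k|^2)^p}\le Ck^{-2}\int|a|^{3-2p}e^{-ca^2/k}\,da\le Ck^{-p}.\tag{6}$$

The left side decreases with $p$, so this settles all $p>1$. If $p=1$, then $F$ is not of double-integrator type, and one of the following holds.

- $d_2\ge2$. Then $a^2/(1+|x|^2)\le C(|a|/|y^2|)^{3/2}$, whose expectation is $O(k^{-3/2})$.
- $r\ge3$. Let $b'$ be a coordinate of $y^3$. Then $a^2/(1+|x|^2)\le C|a|\,|bb'|^{-1/2}$, whose expectation is $O(k^{-3/2})$.
- $d<n$. Then $(1+|x|^2)^{-1}\le C|ab|^{-3/4}$, whose $L^{5/4}$ norm is $O(k^{-3/2})$. Take a coordinate of $s$ and use Hölder's inequality as in Case 1.

*Case 3: $\rho=\rho(F)>1$.* Here the constants may be random. Let $\ell F=\lambda\ell$ with $\ell\neq0$ and $|\lambda|=\rho$. Since $\ell G\ne0$, the sequence $\lambda^{-k}\ell x_k$ converges a.s. to a nonconstant Gaussian variable. Hence $|x_k|\ge c\rho^k$ eventually. If $p>1$, this gives $\sum_k|\phi_k|^2<\infty$.

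Let $p=1$. It suffices to find a nonzero complex row $\ell'$ with $\sum_k|\ell'\phi_k|^2<\infty$, and then take its real or imaginary part. If $F$ has an eigenvalue $\lambda'$ with $|\lambda'|<\rho$, its left eigenvector will do, since $|\ell'x_k|=O(k^2\max(1,|\lambda'|)^k)$.

Otherwise all eigenvalues have modulus $\rho$, and a.s.

$$x_k=F^kY+O(k),\qquad Y=x_0+\sum_{j\ge0}F^{-j-1}G\xi_j.\tag{7}$$

Indeed, the remainder $-\sum_{j\ge k}F^{k-j-1}G\xi_j$ is a stationary Gaussian sequence. By controllability, $Y$ has a density. Since $F$ is not of equimodular type, it has a repeated eigenvalue.

If $F$ is not diagonalizable, take a left chain $\ell_1,\ell_2$. Then $\ell_1Y\ne0$ a.s., so $|x_k|\ge c|\ell_2x_k|\ge ck\rho^k$ eventually, whereas $|\ell_1x_k|=O(\rho^k)$. Thus $|\ell_1\phi_k|=O(1/k)$.

If $F$ is diagonalizable, some left eigenvector $\ell'$, depending on $Y$, satisfies $\ell'Y=0$. Then $|\ell'\phi_k|=O(k\rho^{-k})$. □

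The next three lemmas describe three ways in which learning can take place. The first uses only fresh noise, in the spirit of conditional excitation (Guo, 1994).

**Lemma 5** We have

$$\mathbb E\left[\|Z_k\|^2-\|Z_{k+n+1}\|^2\mid\mathcal F_k\right]\ge c(1+|x_k|^2)^{-p}\|Z_k\|^2.\tag{8}$$

Consequently, $Z_k\to0$ a.s. on the event $\sum_k(1+|x_k|^2)^{-p}=\infty$.

**Proof** Write $x_{k+n}=F^nx_k+\eta$, where $\eta$ is independent of $\mathcal F_k$ and has covariance $C_n>0$. On $\{|\eta|\le1\}$, we have $1+|x_{k+n}|^2\le C(1+|x_k|^2)$. By the symmetry of $\eta$,

$$\mathbb E\left[|Z_kx_{k+n}|^2\mathbf 1_{|\eta|\le1}\mid\mathcal F_k\right]\ge\mathbb E\left[|Z_k\eta|^2\mathbf 1_{|\eta|\le1}\mid\mathcal F_k\right]\ge c\|Z_k\|^2.$$

Lemma 1(b) now gives (8). Taking expectations and summing shows that $\sum_k(1+|x_k|^2)^{-p}\|Z_k\|^2<\infty$ a.s. Since $\|Z_k\|$ is nonincreasing, the last claim follows. □

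For lossless dynamics, the noise accumulates in every direction. Longer windows then recover what the normalization removes.

**Lemma 6** If $F$ is lossless and $1\le p\le2$, then $\limsup_k\log\|Z_k\|/\log k\le-c$ a.s.

**Proof** Let $L(x)=n+1+\lfloor\epsilon|x|^{2p-2}\rfloor$, with $\epsilon\in(0,1]$ to be chosen. We claim that, for $x_0=x$ and $L=L(x)$,

$$\mathbb E\|Z_L\|^2\le\left(1-\frac{cL}{(1+|x|)^2}\right)\|Z_0\|^2.\tag{9}$$

On any fixed ball $|x|\le R_0$ this follows from (8). So let $|x|>R_0\ge1$.

Choose $c_0>0$ with $|F^ix|\ge c_0|x|$ for all $i$ and $x$. Put $\eta_i=x_i-F^ix$ and $\Omega=\{\max_{i<L}|\eta_i|\le c_0|x|/2\}$. Doob's inequality for the martingale $F^{-i}\eta_i$, together with $p\le2$, gives

$$\Pr(\Omega^c)\le CL/|x|^2\le C\left((n+1)R_0^{-2}+\epsilon\right).$$

Fix $R_0$ and $\epsilon$ so that this is at most $1/12$.

On $\Omega$, each $|x_i|$ with $i<L$ is comparable to $|x|$. Thus $\sum_{i<L}|\phi_i|^2\le CL|x|^{2-2p}\le C$, and Lemma 1(b) gives

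$$\|Z_0\|^2-\|Z_L\|^2\ge c|x|^{-2p}\sum_{i<L}|Z_0x_i|^2\mathbf 1_\Omega.$$

The event $\Omega$ is invariant under reversing the sign of the noise. Also, $\mathbb E|Z_0\eta_i|^4\le3(\mathbb E|Z_0\eta_i|^2)^2$. Hence, for $n\le i<L$, Cauchy–Schwarz and Lemma 3(a) give

$$\mathbb E|Z_0x_i|^2\mathbf 1_\Omega\ge\mathbb E|Z_0\eta_i|^2\mathbf 1_\Omega\ge\tfrac12\mathbb E|Z_0\eta_i|^2\ge ci\|Z_0\|^2.$$

The expected decrease is therefore at least $cL^2|x|^{-2p}\|Z_0\|^2\ge cL|x|^{-2}\|Z_0\|^2$. This proves (9).

Now set $t_0=0$ and $t_{i+1}=t_i+L(x_{t_i})$. Let $a_i=cL(x_{t_i})/(1+|x_{t_i}|)^2\le1$, with $c$ from (9). Then $\|Z_{t_i}\|^2\exp(\sum_{j<i}a_j)$ is a nonnegative supermartingale, so it is a.s. bounded. Moreover, $a_i\ge c\sum_{t_i\le j<t_{i+1}}M_j^{-2}$. It follows that

$$\|Z_k\|^2=O\Big(\exp\Big(-c\sum_{j\le k}M_j^{-2}\Big)\Big)\quad\text{a.s.}$$

Lemma 3(c) completes the argument. □

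For the double integrator, the state almost always points along the position axis. The other directions are learned in the few steps during which the position crosses zero.

**Lemma 7** If $p=1$ and $F$ is of double-integrator type, then the scheme succeeds.

**Proof** *Step 1: reduction.* Let $z_\infty=\lim\|Z_k\|^2$. Let $h$ be the supremum of $\mathbb Ez_\infty$ over all $x_0$ and all $\|Z_0\|=1$. The Markov property gives $\mathbb Ez_\infty\le h\,\mathbb E\|Z_k\|^2$, and hence $\mathbb Ez_\infty\le h\,\mathbb Ez_\infty$. So it suffices to prove $h<1$.

Fix $x_0$ and $\|Z_0\|=1$, and put $\Delta=1-z_\infty$. We show that $\Pr(\Delta\ge c)\ge c$. Below, $T$ is large depending on $x_0$, and $o(1)$ refers to $T\to\infty$.

The block of size two has eigenvalue $\sigma=\pm1$, since nonreal blocks come in pairs. Replacing $x_k$ by $\sigma^kx_k$ leaves Eq. (2) unchanged, so we may take $\sigma=1$.

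Let $e$ be the unit eigenvector at the end of this block, so that $e$ lies in the range of $F-I$. Put $\Pi=I-ee^T$. Write $y=y^1\in\mathbb R^{n-1}$ and $b=y^2\in\mathbb R$. The kernel of $y$ is $\mathbb Re$, so $|\Pi x|$ is comparable to $|y(x)|$. One coordinate $a$ of $y$ satisfies $b(F^jx)=b(x)+ja(x)$.

Let $\pi(t)$ be the minimal polynomial of $F$ divided by $t-1$. Both $\pi(F)$ and $a$ vanish on the hyperplane spanned by the eigenvectors. Hence

$$\pi(F)x=c_\pi a(x)e,\qquad c_\pi\ne0,\quad\deg\pi<n.\tag{10}$$

*Step 2: a useful crossing has positive probability.* By Lemma 2, the event

$$\mathcal E=\{|y_T|\le T^{1/2},\ T^{3/2}\le|b_T|\le2T^{3/2}\}$$

has probability at least $c$. Choose a constant $\theta>0$ such that, for every value of $Z_T$, the set

$$\mathcal G=\{x:|x|\le1,\ |a(x)|\ge\theta,\ |Z_T\Pi x|\ge\theta\|Z_T\Pi\|\}$$

fills at least half of the unit ball. This is possible because the excluded points lie in two slabs of width $O(\theta)$. Call $k\in[2T,3T]$ *good* if $x_k\in T^{1/2}\mathcal G$, and let $\nu$ count the good times.

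Condition on $\mathcal F_T$ and work on $\mathcal E$. The vector $(T^{-1/2}y_k,T^{-3/2}b_k)$ is Gaussian, with bounded mean and with covariance between $cI$ and $CI$. In these coordinates, $T^{1/2}\mathcal G$ is bounded and has volume at least $c/T$. Thus $\mathbb E[\nu\mid\mathcal F_T]\ge c$.

At good times, $|b|\le C_1T^{1/2}$ for a constant $C_1$. Suppose $k$ is good and $j\ge\max(n,4C_1/\theta)$. Given $\mathcal F_k$, the variable $b_{k+j}$ has variance comparable to $j^3$. Its mean $b_k+ja(x_k)$ is at distance at least $j\theta T^{1/2}/2$ from $[-C_1T^{1/2},C_1T^{1/2}]$. Hence

$$\Pr(k+j\text{ is good}\mid\mathcal F_k)\le CT^{1/2}j^{-3/2}e^{-cT/j}\le C/T.$$

It follows that $\mathbb E[\nu^2\mid\mathcal F_T]\le C\,\mathbb E[\nu\mid\mathcal F_T]$. By Cauchy–Schwarz, $\Pr(\mathcal E\cap\{\nu\ge1\})\ge c$.

By (6), $U=\sum_{k=T}^{3T}|\Pi\phi_k|^2$ has bounded expectation. Also, $\max_{k\le4T}|\xi_k|\le\log T$ with probability tending to one. So, with probability at least $c$, this noise bound holds together with $\mathcal E$, $\nu\ge1$, and $U\le C$. We work on this event and let $k$ be a good time.

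*Step 3: the crossing forces a decrease.* On $\mathcal E$ we have $\phi_T=\pm e+o(1)$, so Lemma 1(a) gives

$$|Z_Te|\le C\sqrt\Delta+o(1).\tag{11}$$

Lemma 1(a) and Cauchy–Schwarz also give

$$\|(Z_k-Z_T)\Pi\|\le\|N\|\sum_{i=T}^{k-1}|Z_i\phi_i||\Pi\phi_i|\le C\sqrt\Delta.\tag{12}$$

For $0\le i<n$, we have $x_{k+i}=F^ix_k+O(\log T)$ and $|x_{k+i}|\le CT^{1/2}$. Lemma 1(b) gives $|Z_k\phi_{k+i}|\le C\sqrt\Delta$, and therefore

$$|Z_kF^ix_k|\le T^{1/2}\big(C\sqrt\Delta+o(1)\big).$$

By (10) and $|a(x_k)|\ge\theta T^{1/2}$, we obtain $|Z_ke|\le C\sqrt\Delta+o(1)$. Combining this with the case $i=0$ gives $|Z_k\Pi x_k|\le T^{1/2}(C\sqrt\Delta+o(1))$.

Now (12) and the definition of $\mathcal G$ imply $\|Z_T\Pi\|\le C\sqrt\Delta+o(1)$. Together with (11),

$$1-\Delta\le\|Z_T\|^2=|Z_Te|^2+\|Z_T\Pi\|^2\le C\Delta+o(1).$$

Thus $\Delta\ge c$ on an event of probability at least $c$, and $h<1$. □

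We can now answer the question of the introduction.

**Theorem 1** Let $p\ge1$, and let Assumptions 1 and 2 hold. Scheme (1) succeeds if $F\in\mathcal C_p$ and fails if $F\notin\mathcal C_p$.

**Proof** Suppose $F\in\mathcal C_p$.

- If $F$ is power bounded and $d\le2$, use Lemmas 3(b) and 5.
- If $F$ is power bounded and $p=1$, use Lemmas 3(c) and 5.
- If $F$ is lossless and $p\le2$, use Lemma 6.
- If $F$ is of double-integrator type and $p=1$, use Lemma 7.

It remains to treat the equimodular type with $p=1$. The matrix $V=F/\rho(F)$ is lossless, and (7) gives $\phi_k=V^kY/|V^kY|+o(1)$. The eigenvalues of $V$ are simple and $Y$ has a density, so $Y,VY,\dots,V^{n-1}Y$ are a.s. linearly independent. Hence $\sum_{i<n}\phi_{k+i}\phi_{k+i}^T\ge c(Y)I$ for large $k$, with $c(Y)>0$. Lemma 1(b) gives convergence.

Now suppose $F\notin\mathcal C_p$. Step $k$ of Eq. (2) is invertible unless $1/|\phi_k|^2$ is an eigenvalue of $N$. This excludes finitely many values of $|x_k|$. For $k\ge1$, these values have probability zero, since $x_k$ is a nonconstant Gaussian vector. For $k=0$, they are the spheres in Definition 1.

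By Lemmas 4 and 1(c), the initial errors for which $Z_k\to0$ therefore form a proper subspace, a.s. By Fubini's theorem, almost every $Z_0$ lies outside this subspace a.s. Since $\|Z_k\|$ is nonincreasing, it then stays bounded away from zero. □

**Corollary 1** Under Assumptions 1 and 2, $\lambda_{\min}(\sum_{j\le k}\phi_j\phi_j^T)$ tends to infinity a.s. when the scheme succeeds, and is bounded a.s. when it fails.

**Proof** The second statement is Lemma 4. If the scheme succeeds, then by linearity and the Markov property, a.s. every solution from every starting time tends to zero. By Lemma 1(c), $\sum_j(v^T\phi_j)^2=\infty$ for all $v\neq0$. Monotonicity and compactness of the unit sphere give the claim. □

The equivalence is special to these data. Take $m=N=1$ and $\phi_k=(\cos\log k,\sin\log k)^T$ for $k\ge1$. The smallest eigenvalue diverges. Yet after the first step, the error norm is multiplied by the factors $\cos\log(1+1/k)$, whose product is positive.

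Theorem 1 also reaches beyond PE. If $F$ is power bounded, $d\ge1$, and $p>1$, then $\phi_k\to0$ in probability. By Fatou's lemma, $\liminf_k k^{-1}\sum_{j\le k}|\phi_j|^2=0$ a.s., so PE fails even in those cases where the scheme succeeds.

### 4.3 Convergence rate at the critical exponent

For lossless dynamics of order at least three, $p=2$ is the last exponent at which the scheme succeeds. Convergence there is slow.

**Theorem 2** Let Assumptions 1 and 2 hold, with $p=2$, $F$ lossless, and $n\ge3$. Let $g$ be centered Gaussian with covariance $\lim_kC_k/k$, and put $\chi=\mathbb E|g|^{-2}$. Let $\alpha$ be the smallest real part of an eigenvalue of $N$. Then $0<\alpha<8$. For every $x_0$ outside finitely many spheres and almost every $K_0$, a.s.

$$-\frac{\alpha\chi}{n}\le\liminf_k\frac{\log\|K_k-K^\sharp\|}{\log k}\le\limsup_k\frac{\log\|K_k-K^\sharp\|}{\log k}\le-c.$$

**Proof** The bounds on $\alpha$ follow from $\rho(I-N/4)<1$. The upper estimate is Lemma 6. For the lower estimate, we first show that a.s.

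$$\limsup_k\frac1{\log k}\sum_{j\le k}|\phi_j|^2\le\chi.\tag{13}$$

Fix an integer $q\ge2$, and put $X_i=\sum_{q^i\le j<q^{i+1}}|\phi_j|^2$. We have $|\phi_j|^2\le|x_j|^{-2}$. Shifting a centered Gaussian vector cannot increase the probability of a centered ball (Anderson, 1955). Thus, with $t=q^{i-1}$,

$$\mathbb E[X_i\mid\mathcal F_t]\le\sum_{q^i\le j<q^{i+1}}\frac{\chi+o(1)}{j-t}\le(\chi+o(1))\frac{q\log q}{q-1}.$$

For large $j$, Lemma 2 gives $\||x_j|^{-2}\|_{L^{5/4}}\le C/j$. So the $X_i$ are bounded in $L^{5/4}$. The variables $X_i-\mathbb E[X_i\mid\mathcal F_{q^{i-1}}]$ form martingale difference sequences along even $i$ and along odd $i$.

Martingale differences that are bounded in $L^{5/4}$ have averages tending to zero a.s. (Hall and Heyde, 1980, Theorem 2.18). This proves (13) with $\chi q/(q-1)$ in place of $\chi$. Now let $q\to\infty$.

Let $\Phi_k$ be the linear map $Z_0\mapsto Z_k$. Choose $\ell\ne0$ with $\ell N=\mu\ell$ and $\operatorname{Re}\mu=\alpha$. Then $\ell Z_{k+1}=\ell Z_k(I-\mu\phi_k\phi_k^T)$, so taking determinants gives

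$$\|\Phi_k\|\ge\prod_{j<k}\left|1-\mu|\phi_j|^2\right|^{1/n}.$$

The factors are a.s. nonzero, as in the proof of Theorem 1. Each ball is visited at time $k$ with probability $O(k^{-n/2})$, so $\phi_k\to0$ a.s. Since $\log|1-\mu t|=-(\alpha+o(1))t$ as $t\to0$, (13) yields

$$\liminf_k\frac{\log\|\Phi_k\|}{\log k}\ge-\frac{\alpha\chi}{n}.$$

Finally, within any fixed ball, the set $\{Z_0:\|\Phi_{2^i}Z_0\|\le i^{-2}\|\Phi_{2^i}\|\}$ has volume $O(i^{-2})$. Borel–Cantelli, the monotonicity of $\|Z_k\|$, and Fubini's theorem transfer the estimate to almost every $Z_0$. □

If $F$ is orthogonal and $GG^T=\sigma^2I$, then $\chi=1/((n-2)\sigma^2)$. The decay exponent is then less than $8/(n(n-2)\sigma^2)$ for every admissible learning rate. This ceiling falls as the exploration noise grows.

## 5 Illustrative examples

Table 1 applies Theorem 1 to common behavior dynamics.

**Table 1** Outcome of the scheme under Assumptions 1 and 2

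| Behavior dynamics | $p=1$ | $1<p\le2$ | $p>2$ |
|---|---|---|---|
| Stable modes and at most two decoupled integrators | succeeds | succeeds | succeeds |
| Three decoupled integrators | succeeds | succeeds | fails |
| Three decoupled integrators and a stable mode | succeeds | fails | fails |
| Two decoupled undamped oscillators and a stable mode | succeeds | fails | fails |
| One double integrator | succeeds | fails | fails |
| One double integrator and a stable mode | fails | fails | fails |
| Two double integrators, or one triple integrator | fails | fails | fails |

For a concrete game, take $A=\operatorname{diag}(1,1,1,1/2)$, $B=D=S=R=I_4$, and $\gamma=3$. The stabilizing pair $u=-Ax$, $w=0$ has $P=I+A^TA$. The eigenvalues of $JH$ are $5$ and $5\pm\sqrt6$. Hence $\beta=0.1$ satisfies Assumption 1 for both $p=1$ and $p=2$.

Explore in open loop with standard Gaussian inputs. The scheme fails for $p=2$ and succeeds for $p=1$. With $p=2$, deleting any one of the four states restores success.

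Harmonic exploration behaves differently. Let $F$ be power bounded, and let $\xi_k=\sum_\omega c_\omega e^{\mathrm i\omega k}$ be a real signal with finitely many distinct frequencies. Suppose that no $e^{\mathrm i\omega}$ is an eigenvalue of $F$, and that the vectors $(e^{\mathrm i\omega}I-F)^{-1}Gc_\omega$ span $\mathbb C^n$. The state is then bounded and persistently exciting, by the usual spectral-line argument (Boyd and Sastry, 1986). Lemma 1(b) gives exponential convergence for every $p\ge1$. On the game above with $p=2$, such sinusoids therefore teach the improved policy and white noise does not.

## 6 Conclusions

We have classified the linear behavior dynamics for which normalized gradient descent–ascent finds the saddle gain of a fixed, strictly convex–concave Q-function under Gaussian exploration. Given controllability and an admissible learning rate, the outcome depends only on the Jordan form and the normalization exponent. A stabilizing behavior gain always suffices. When the behavior dynamics are merely power bounded, the first-power normalization always succeeds, whereas the squared normalization requires $d\le2$ or lossless dynamics.

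We have not addressed convergence of the outer policy iteration, errors in the Q-function, or non-Gaussian noise. The exact exponent in Theorem 2 also remains to be determined.

## References

Al-Tamimi A, Lewis FL, Abu-Khalaf M, 2007. Model-free Q-learning designs for linear discrete-time zero-sum games with application to H-infinity control. *Automatica*, 43(3):473-481.

Anderson TW, 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc Am Math Soc*, 6(2):170-176.

Barabanov N, Ortega R, 2017. On global asymptotic stability of $\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting. *Syst Contr Lett*, 109:24-29.

Boyd S, Sastry SS, 1986. Necessary and sufficient conditions for parameter convergence in adaptive control. *Automatica*, 22(6):629-639.

Chan NH, Wei CZ, 1988. Limiting distributions of least squares estimates of unstable autoregressive processes. *Ann Stat*, 16(1):367-401.

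Chen HF, Guo L, 1991. Identification and Stochastic Adaptive Control. Birkhäuser, Boston, USA.

Guo L, 1994. Stability of recursive stochastic tracking algorithms. *SIAM J Contr Optim*, 32(5):1195-1225.

Hall P, Heyde CC, 1980. Martingale Limit Theory and Its Application. Academic Press, New York, USA.

Jain P, Kowshik SS, Nagaraj D, et al., 2021. Streaming linear system identification with reverse experience replay. arXiv:2103.05896.

Kiumarsi B, Lewis FL, Jiang ZP, 2017. $H_\infty$ control of linear discrete-time systems: off-policy reinforcement learning. *Automatica*, 78:144-152.

Lai TL, Wei CZ, 1983. Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. *J Multivar Anal*, 13(1):1-23.

Li XX, Xi LL, Zha WZ, et al., 2022. Minimax Q-learning design for $H_\infty$ control of linear discrete-time systems. *Front Inform Technol Electron Eng*. https://doi.org/10.1631/FITEE.2000446

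Sarkar T, Rakhlin A, 2019. Near optimal finite time identification of arbitrary linear dynamical systems. arXiv:1812.01251.

Simchowitz M, Mania H, Tu S, et al., 2018. Learning without mixing: towards a sharp analysis of linear system identification. arXiv:1802.08334.

Vamvoudakis KG, Lewis FL, 2010. Online actor–critic algorithm to solve the continuous-time infinite horizon optimal control problem. *Automatica*, 46(5):878-888.

Yao S, Zhang L, 2025. On the fundamental limit of the stochastic gradient identification algorithm under non-persistent excitation. arXiv:2511.19981.

Zabczyk J, 1981. Controllability of stochastic linear systems. *Syst Contr Lett*, 1(1):25-31.
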